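# How far the cost structure of the p-facility location problem on the line can be relaxed

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $p$-facility location problem on the line is polynomially solvable when service costs are unimodal. We bound the generality of any assumption that could replace unimodality, provided that it is imposed on each customer separately and leaves demands and fixed costs free. If the assumption admits $g^n$ rankings of the $n$ sites, then exact linear formulations need $2^{\Omega(g)}$ inequalities. Polynomial size therefore requires $g=O(\log n)$, and an explicit extension of unimodality attains this order. Among the assumptions preserved by deleting sites, Node Cover is the only obstruction to polynomial size.

*Keywords:* Facility location; Extended formulations; Dynamic programming; Computational complexity

## 1. Introduction

We study the problem of opening at most $p$ facilities at $n$ sites on a line so as to minimize fixed costs plus service costs. Hsu, Lowe and Tamir [8] solved it in $O(pn^2)$ time for $n$ customers with unimodal service costs. They observed that very simple bimodal costs encode the Node Cover problem, and suggested viewing the unimodal case as a "maximal" one. We ask how much room there is beyond it, allowing any assumption on the costs of an individual customer. Unimodality permits $2^{\Theta(n)}$ rankings of the sites. We prove that an assumption leading to exact linear programs of polynomial size permits at most $(O(\log n))^n$ rankings. This bound is unconditional. A corresponding bound for arbitrary polynomial algorithms holds under the nonuniform Exponential Time Hypothesis, for costs of polynomial bit length. The order is best possible, since $(\Omega(\log n))^n$ rankings can be accommodated in $O(pn^{2+\varepsilon})$ time for any fixed $\varepsilon>0$. We also classify the assumptions that are preserved when sites are deleted. The lower bounds make use of results of Haussler et al. [7] and of Kaibel and Weltge [10].

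## 2. The model

Let $[n]=\{1,\dots,n\}$ be the set of sites, numbered from left to right. Site $j$ has a fixed cost $f_j\ge0$. There are $m$ customers. Customer $i$ has a demand $D_i\ge 0$ and a *row* $P_i=(P_{i1},\dots,P_{in})$ of finite nonnegative unit costs. (Prohibited service is represented by a large cost.) A set $S\subseteq[n]$ is feasible if $1\le|S|\le p$, where $p\le n$. The objective is to minimize

$$F(S)=\sum_{j\in S}f_j+\sum_{i=1}^m D_i\min_{j\in S}P_{ij}.$$

As in the Node Cover example of [8], customers are not tied to sites.

A *cost structure* $\mathcal C$ specifies, for each $n$, an arbitrary nonempty set $\mathcal C_n$ of admissible rows. An instance of $\mathcal C$ may use any list of rows from $\mathcal C_n$, with any demands, fixed costs and $p$. Each row ranks the sites by cost, possibly with ties. We measure the generality of $\mathcal C$ by

$$g_n=(\text{number of distinct rankings produced by the rows in }\mathcal C_n)^{1/n}.$$

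The *level sets* of a row $P_i$ are the sets $\{j:P_{ij}\le\theta\}$, $\theta\in\mathbb R$. A row is unimodal when its level sets are intervals. Unimodal rows produce $2^{n-1}$ rankings without ties and at most $4^{n-1}$ in all, so in this case $g_n\le4$.

We use the general notion of a linear programming formulation from Chan et al. [2]. Fix the rows and $p$. A *formulation* consists of a polyhedron $Q$, in any dimension, and a point $z^S\in Q$ for each feasible $S$. For every choice of demands and fixed costs there must be an affine function $\ell$ with

$$\ell(z^S)=F(S)\ \text{ for all feasible } S,\qquad \min_{z\in Q}\ell(z)=\min_{S\text{ feasible}}F(S).$$

The *size* of the formulation is the number of inequalities describing $Q$. Equations are free, and $Q$ need not be efficiently computable. We call $\mathcal C$ *compact* if there are formulations of size polynomial in $m+n$ for all its lists of rows and all $p$. The covering model in Remark 2 of [8] shows that the unimodal structure is compact.

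Most later work on the subject concerns the Chamberlin–Courant voting rule. This is the above problem without fixed costs, and unimodal rows are there called single-peaked [1]. Sornat et al. [16] solve the single-peaked case in almost linear time. The problem remains polynomial for rows that are unimodal on a circle [12], and for rows that are unimodal over blocks of sites of bounded size [4]. It is NP-hard for rows that are unimodal on a tree [13]. If deleting $k$ given sites makes all rows unimodal, it is solvable in $2^k(mn)^{O(1)}$ time [11]. The lower bounds closest to ours are those of [16], which show, under exponential time hypotheses, that this dependence on $k$ is optimal and that polynomial solvability ends when $k$ exceeds logarithmic order.

Each of these results treats one particular extension of unimodality. We know of no earlier limit on the number of rankings that applies to all cost structures.

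## 3. The lower bound

A set $X$ of sites is *shattered* if each of its subsets has the form $L\cap X$, where $L$ is a level set of some row in $\mathcal C_n$. We first show that a structure with many rankings shatters a large set. We then embed Node Cover in that set.

Raz [14] and Cibulka and Kynčl [3] bounded families of permutations in which no $d+1$ elements occur in all possible orders. That hypothesis is weaker than ours, and it allows superexponential families when $d\ge3$ [3]. We need an exponential bound whose base is linear in $d$. We obtain it from the following theorem of Haussler et al. [7] (see also [6]).

*Let a family of subsets of a finite set shatter no $d+1$ elements, and join two members by an edge when they differ in exactly one element. Then the edges can be oriented so that every outdegree is at most $d$.*

Below, $\mathbf 1[\cdot]$ equals 1 if the enclosed condition holds and 0 otherwise.

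**Lemma 1.** *Let $d$ be the largest size of a shattered set. Then $g_n\le 3e^2d<23d$.*

**Proof.** Both $\emptyset$ and $[n]$ are level sets, so $d\ge1$. Encode a ranking by the vector $u$ in which $u_j$ is the number of sites strictly cheaper than $j$. Distinct rankings have distinct vectors. For $t=0,\dots,n-1$, the set $L_t=\{j:u_j\le t\}$ is a level set, and

$$u_j=\sum_{t=0}^{n-1}\mathbf 1[j\notin L_t].$$

Fix a set $Y$ of $s\ge1$ sites. We show that some coordinate of $u$ in $Y$ can be predicted well from the others in $Y$. Let $\mathcal F$ consist of the intersections of $Y$ with the level sets of all admissible rows, and orient its edges as above. For $j\in Y$ and $Z\subseteq Y\setminus\{j\}$, put $\phi_j(Z)=1$ if $Z\cup\{j\}\notin\mathcal F$, or if there is an edge directed from $Z\cup\{j\}$ to $Z$. Otherwise put $\phi_j(Z)=0$.

For $T\in\mathcal F$, the value $\phi_j(T\setminus\{j\})$ can differ from $\mathbf 1[j\notin T]$ only if an edge changing the element $j$ leaves $T$. This happens for at most $d$ elements $j$. Define the integer

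$$\hat u_j=\sum_{t=0}^{n-1}\phi_j\bigl((L_t\cap Y)\setminus\{j\}\bigr).$$

It depends only on the coordinates of $u$ in $Y\setminus\{j\}$. Summing the errors over $t$ gives

$$\sum_{j\in Y}|u_j-\hat u_j|\le dn. \tag{1}$$

Now choose the ranking uniformly at random among those produced by $\mathcal C_n$. Let $H$ denote entropy with natural logarithms, and put $\mu=dn/s\ge1$. By (1), there is a site $j\in Y$ for which $\Delta=u_j-\hat u_j$ satisfies $\mathbb E|\Delta|\le\mu$. Apply Gibbs' inequality with the distribution on the integers proportional to $e^{-|z|/\mu}$. We obtain

$$H(\Delta)\le\frac{\mathbb E|\Delta|}{\mu}+\ln\Bigl(1+\frac{2}{e^{1/\mu}-1}\Bigr)\le1+\ln(1+2\mu)\le\ln(3e\mu).$$

The restriction $u_Y$ is determined by $u_{Y\setminus\{j\}}$ and $\Delta$. Hence

$$H(u_Y)\le H(u_{Y\setminus\{j\}})+\ln(3edn/s). \tag{2}$$

Start with $Y=[n]$ and use (2) to remove the sites one at a time. Since $n!\ge(n/e)^n$,

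$$g_n^n=e^{H(u)}\le\frac{(3edn)^n}{n!}\le(3e^2d)^n.\qquad\square$$

Call a set $X$ of sites *pair-complete* if, for each pair of sites in $X$, some admissible row makes both of them strictly cheaper than all other sites of $X$. Every subset of a shattered set is pair-complete. Given a pair-complete set $X$, introduce one customer $i$ for each pair $\{x_i,y_i\}\subseteq X$, with a row satisfying

$$P_{ix_i}\le P_{iy_i}<P_{ij}\qquad\text{for } j\in X\setminus\{x_i,y_i\}. \tag{3}$$

We have no control over the numbers in these rows, so the usual reduction from Node Cover does not apply directly. The next lemma uses the fixed costs to cancel the unwanted terms. Let $\tau(G)$ be the minimum size of a node cover of a graph $G$.

**Lemma 2.** *For every graph $G=(A,E)$ with $A\subseteq X$, there are demands, fixed costs and a constant $K$ such that*

(i) *$F(S)\ge K+\tau(G)$ for every nonempty $S\subseteq[n]$;*

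(ii) *$F(S)=K+|S\cap A|$ for every nonempty $S\subseteq X$ that meets all edges of $G$.*

**Proof.** Choose $W>0$ such that $W(P_{ij}-P_{iy_i})\ge1$ for all $i,j$ in (3). For integer rows take $W=1$. Let $D_i=W$ if $\{x_i,y_i\}\in E$, and $D_i=0$ otherwise. Put $K=\sum_iD_iP_{iy_i}$. Let $f_j=K+n$ for $j\notin X$, and

$$f_j=\mathbf 1[j\in A]+\sum_{i:\,x_i=j}D_i(P_{iy_i}-P_{ix_i})\qquad\text{for } j\in X.$$

If $S\not\subseteq X$, then (i) is immediate. Suppose that $S\subseteq X$. When $x_i\in S$, charge the term $D_i(P_{iy_i}-P_{ix_i})$ of $f_{x_i}$ to customer $i$, in addition to the service cost. By (3), a customer whose pair meets $S$ then pays exactly $D_iP_{iy_i}$. A customer whose pair is an edge missed by $S$ pays at least $D_iP_{iy_i}+1$. All remaining customers have zero demand, and the uncharged fixed costs total $|S\cap A|$.

This proves (ii). It also shows that $F(S)-K$ is at least $|S\cap A|$ plus the number of missed edges. Adding one end of each missed edge to $S\cap A$ gives a node cover, and (i) follows. $\square$

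We turn Lemma 2 into a bound on formulations by the method of Yannakakis [17] and Fiorini et al. [5]. We use the following fact, established by Kaibel and Weltge in the proof of Theorem 1 of [10].

*Let $\mathcal A$ and $\mathcal B$ be families of subsets of an $r$-element set, with $|A\cap B|\ne1$ for all $A\in\mathcal A$ and $B\in\mathcal B$. Then $\mathcal A\times\mathcal B$ contains at most $2^r$ disjoint pairs.*

**Lemma 3.** *Let $X$ be pair-complete, with $1\le |X|=N\le p$. Every formulation for the rows in (3) has size at least $1.5^{N-1}-1$.*

**Proof.** Let the inequalities of $Q$ be $\sigma_h(z)\ge0$, $h=1,\dots,s$, and put $\sigma_0(z)=1$. Let $X'$ be $X$ with one site removed. For $A\subseteq X'$, apply Lemma 2 to the complete graph on $A$, obtaining a constant $K_A$ and an affine objective $\ell_A$. By (i), $\ell_A\ge K_A+|A|-1$ on $Q$. Farkas' lemma gives multipliers $\lambda_{Ah}\ge0$ with

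$$\ell_A(z)-(K_A+|A|-1)=\sum_{h=0}^s\lambda_{Ah}\,\sigma_h(z)\qquad\text{for } z\in Q. \tag{4}$$

For $B\subseteq X'$, the set $X\setminus B$ is feasible. If $|A\cap B|\le1$, it meets all edges of the complete graph on $A$. In that case, by (ii), the value of (4) at $z^{X\setminus B}$ is $1-|A\cap B|$.

Consider the $s+1$ products

$$\{A:\lambda_{Ah}>0\}\times\{B:\sigma_h(z^{X\setminus B})>0\}.$$

All terms of the sum in (4) are nonnegative. Therefore no product contains a pair with $|A\cap B|=1$, while each of the $3^{N-1}$ disjoint pairs lies in some product. Thus $(s+1)2^{N-1}\ge3^{N-1}$. $\square$

The nonuniform Exponential Time Hypothesis asserts that, for some $\delta>0$, 3-SAT with $N$ variables has no Boolean circuits of size $O(2^{\delta N})$. By the reductions of Impagliazzo et al. [9], it implies the same assertion for Node Cover with $N$ nodes.

**Theorem 1.** *Let $\mathcal C$ be any cost structure.*

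(a) *Let $N=\lceil g_n/23\rceil$. There is a list of $\binom N2$ rows in $\mathcal C_n$ such that, for $N\le p\le n$, every formulation has size at least $1.5^{N-1}-1$. In particular, if $\mathcal C$ is compact then $g_n=O(\log n)$.*

(b) *Suppose that each ranking of $\mathcal C_n$ is produced by an admissible integer row with $n^{O(1)}$ bits, and that $g_n/\log n\to\infty$. Then the instances of $\mathcal C$ cannot be solved in polynomial time, unless the nonuniform Exponential Time Hypothesis fails.*

**Proof.** By Lemma 1 there is a pair-complete set of size $\lceil g_n/23\rceil$. It gives fewer than $n^2$ customers, so (a) follows from Lemma 3.

For (b), suppose that a polynomial algorithm exists, and fix $\varepsilon>0$. For a large integer $N$ let $n=\lceil2^{\varepsilon N}\rceil$. Then $g_n\ge23N$, so there is a pair-complete set $X$ of size $N$. Condition (3) depends only on rankings, so the rows can be chosen integral with $n^{O(1)}$ bits. Build $X$ and these rows into a circuit.

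Given a graph $G$ on $X$ with at least one edge, the circuit forms the instance of Lemma 2, with $W=1$ and $p=n$, and simulates the algorithm. The optimal value is $K+\tau(G)$. The circuit has size $n^{O(1)}=2^{O(\varepsilon N)}$, where the constant in the exponent is independent of $\varepsilon$. Since $\varepsilon$ is arbitrary, the hypothesis fails. $\square$

## 4. The algorithm

We now give a structure that meets the bound. A *hole* of a nonempty set $L\subseteq[n]$ is a site outside $L$ lying between $\min L$ and $\max L$. Let $\mathcal U^k$ consist of the rows whose nonempty level sets have at most $k$ holes each. Then $\mathcal U^0$ is the unimodal structure. Unlike the blocks of [4] and the deleted sites of [11,16], the holes may be anywhere, and may differ from one customer or level to another.

To count rankings, let $k<n$ and rank the sites from cheapest to dearest. At each step choose any of the $k+1$ leftmost unranked sites, or any unranked site if fewer remain. There are never more than $k$ unranked sites to the left of a ranked one. Hence all these rankings belong to $\mathcal U^k$, and

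$$g_n^n\ge(k+1)^{n-k-1}(k+1)!\ge\bigl((k+1)/e\bigr)^n. \tag{5}$$

**Theorem 2.** *The instances of $\mathcal U^k$ can be solved in $O\bigl(2^k(p+k)\,mn\,(k+\log(mn))\bigr)$ arithmetic operations and comparisons. They have formulations of size $O(2^kpmn^2)$.*

**Proof.** We begin with the covering transformation mentioned in Remark 2 of [8]. Let $\theta_1<\dots<\theta_r$ be the distinct entries of row $i$. For $h<r$, give the level set $L=\{j:P_{ij}\le\theta_h\}$ the weight $w_L=D_i(\theta_{h+1}-\theta_h)$. Let $\mathcal L$ be the list of these sets for all customers, so that $|\mathcal L|\le mn$. With $K_0=\sum_iD_i\min_jP_{ij}$, every nonempty $S$ satisfies

$$F(S)=K_0+\sum_{j\in S}f_j+\sum_{L\in\mathcal L:\ L\cap S=\emptyset}w_L. \tag{6}$$

From here on we use only that the sets in $\mathcal L$ are nonempty and have at most $k$ holes. Let $Z_L$ be the set of holes of $L$.

Encode a set of sites by the integer $\beta(S)=\sum_{j\in S}2^{j-1}$. Take as *breakpoints* the numbers $0,2^0,2^1,\dots,2^n$, together with

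$$\beta(T)\qquad\text{for } L\in\mathcal L,\ T\subseteq Z_L\cup\{\min L\}.$$

There are at most $R=2^{k+1}mn+n+2$ breakpoints. They divide $[0,2^n)$ into half-open intervals, which we call *cells*. The cells have two properties.

First, if a cell $J$ lies in $[2^{t-1},2^t)$, then its translate $J-2^{t-1}$ is a union of consecutive cells. Indeed, the translation either removes the leading binary digit of an endpoint or sends $2^t$ to $2^{t-1}$. In both cases the result is a breakpoint.

Second, let $L\in\mathcal L$ have $\max L=t$, and let $S\subseteq[t]$. Then $S$ misses $L$ exactly when $S\cap\{\min L,\dots,t\}$ is a subset $T$ of $Z_L$. Equivalently, $\beta(S)$ lies in one of the ranges

$$\bigl[\beta(T),\ \beta(T\cup\{\min L\})\bigr),\qquad T\subseteq Z_L. \tag{7}$$

These ranges are disjoint, and each is a union of consecutive cells. Consequently, the total weight of the sets with maximum $t$ that $S$ misses depends only on the cell $J$ containing $\beta(S)$. Denote it by $w_t(J)$.

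For a cell $J\subseteq[0,2^t)$ and $0\le q\le p$, let $V_t(J,q)$ be the minimum of

$$\sum_{j\in S}f_j+\sum_{L:\ \max L\le t,\ L\cap S=\emptyset}w_L$$

over the sets $S$ with $|S|=q$ and $\beta(S)\in J$. The value is $\infty$ if no such set exists, and also for $q=-1$. We have $V_0([0,1),0)=0$. The two properties give

$$V_t(J,q)=w_t(J)+\begin{cases}V_{t-1}(J,q)&\text{if } J\subseteq[0,2^{t-1}),\\[2pt] f_t+\displaystyle\min_{J'\subseteq J-2^{t-1}}V_{t-1}(J',q-1)&\text{otherwise.}\end{cases} \tag{8}$$

By (6), the optimal value is $K_0$ plus the minimum of $V_n(J,q)$ over all cells $J$ and $1\le q\le p$. An optimal set is recovered by recording the minimizers in (8).

We next bound the effort. Sorting each row and updating the holes as its level set grows takes $O(mn(k+\log n))$ time in all. Each breakpoint is stored as a list of at most $k+1$ binary positions. Thus the breakpoints can be sorted, and the ends of all translates and all ranges (7) located, in $O((k+1)R\log R)$ time.

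For each $q$, keep the current values in a balanced tree indexed by the cells. With the standard device of delayed additions, an assignment, an addition to a range, or a range minimum takes $O(\log R)$ time. At stage $t$, first assign to each cell in $[2^{t-1},2^t)$ the value $f_t$ plus the range minimum in (8), doing so for all $q$. Then, for each $L$ with maximum $t$, add $w_L$ on the ranges (7) in every tree. Over the whole computation each tree undergoes $O(R)$ operations. The total effort is $O((p+k)R\log R)$, as claimed.

Finally, (8) describes an acyclic network with nodes $(t,J,q)$ and source $(0,[0,1),0)$. At most two arcs leave a node $(t-1,J',q)$. The arc that *skips* site $t$ leads to $(t,J',q)$ and has length $w_t(J')$. If $q<p$, the arc that *opens* site $t$ leads to $(t,J,q+1)$, where $J$ is the cell containing $J'+2^{t-1}$, and has length $f_t+w_t(J)$. Join the nodes $(n,J,q)$ with $q\ge1$ to a sink by arcs of length $K_0$.

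The source–sink paths correspond to the feasible sets $S$ and have lengths $F(S)$. There are $O(npR)$ arcs, and demands and fixed costs affect only their lengths. The polytope of unit flows in this network is the required formulation. $\square$

Fix $\varepsilon>0$ and let $k=\lfloor(\varepsilon/2)\log_2n\rfloor$. By (5) and Theorem 2, the resulting structure contains all unimodal rows, is compact, and has $g_n=\Omega(\log n)$. For $m=n$ it is solved in $O(pn^{2+\varepsilon})$ time. Together with Theorem 1, this shows that the largest possible order of $g_n$ for a compact structure is exactly $\log n$.

**Remarks**

1. The bounds also match above the polynomial range. For $k<n$, every structure with as many rankings as $\mathcal U^k$ needs formulations of size $2^{\Omega(k)}$, while $2^k(mn)^{O(1)}$ suffices for $\mathcal U^k$.

2. Blocks as in [4], if allowed logarithmic size, also give $g_n=\Theta(\log n)$. Theorem 2 adds that the irregularities need not be shared by the customers. Its underlying principle, merging partial solutions that meet the same relevant sets, is familiar from dynamic programming for satisfiability [15].

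3. Theorem 1 uses the freedom to choose fixed costs and to combine admissible rows. It does not address assumptions that link the rows of different customers. Nor does a small $g_n$ imply tractability, since the Node Cover example of [8] uses only $\binom n2$ rankings.

## 5. Special cases

We consider two cases in which more can be said. The first is that of *hereditary* structures, in which deleting an entry from a row of $\mathcal C_n$, $n\ge2$, always gives a row of $\mathcal C_{n-1}$. Unimodal rows, bimodal rows and $\mathcal U^k$ for fixed $k$ are examples. We call a structure *ordinal* if it is closed under applying a nonnegative nondecreasing function to the entries of a row.

Let $\nu$ be the supremum of the integers $n$ for which every pair of sites in $[n]$ is a level set of some row in $\mathcal C_n$. Informally, $\nu$ is the largest number of sites on which the structure contains the whole Node Cover example. For unimodal rows $\nu=2$, and for $\mathcal U^k$ we have $\nu=k+2$.

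**Theorem 3.** *Let $\mathcal C$ be hereditary.*

(a) *If $\nu<\infty$, its instances can be solved in $2^\nu(mn)^{O(1)}$ operations and have formulations of size $2^\nu(mn)^{O(1)}$. The exponent of $mn$ does not depend on $\mathcal C$.*

(b) *If $\nu=\infty$, then for every $n$ some list of $\binom n2$ rows, with $p=n$, requires formulations of size at least $1.5^{n-1}-1$. If $\mathcal C$ is also ordinal, the problem is NP-hard.*

**Proof.** If $\nu=\infty$, heredity makes $[n]$ pair-complete for every $n$, and Lemma 3 applies. If $\mathcal C$ is ordinal, the rows in (3) can be taken to be 0 on the pair and 1 elsewhere. Lemma 2 is then a polynomial reduction from Node Cover. This proves (b).

Suppose that $\nu<\infty$. Some pair of sites in $[\nu+1]$ is not a level set of any row in $\mathcal C_{\nu+1}$. Let $a_1,a_2,a_3$ be the numbers of sites to the left of, between, and to the right of its two members. Then $a_1+a_2+a_3=\nu-1$. For any number of sites we have the following property.

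(∗) *No level set has members $x<y$ with at least $a_1$ nonmembers to the left of $x$, at least $a_2$ between $x$ and $y$, and at least $a_3$ to the right of $y$.*

Otherwise we could delete all sites except $x$, $y$ and exactly these numbers of nonmembers, and obtain the missing pair.

Write the objective in the form (6). For $L\in\mathcal L$, let $L^1$ consist of its members with fewer than $a_1$ nonmembers to their left. Let $L^3$ consist of its members with fewer than $a_3$ nonmembers to their right, and let $L^2=L\setminus(L^1\cup L^3)$. Every member of $L$ lying between two members of $L^2$ is itself in $L^2$. Applying (∗) to the extreme members of $L^2$ shows that $L^2$, if nonempty, has at most $a_2$ holes.

We deal with $L^1$ and $L^3$ by enumeration. Given a feasible set $S$, define $S^1\subseteq S$ as follows. If $S$ meets no set $L^1$, put $S^1=\emptyset$. Otherwise, among the $L$ with $S\cap L^1\neq\emptyset$, choose one maximizing $x=\min(S\cap L^1)$, and put $S^1=S\cap[x]$. By this choice, $S^1$ meets every set of the form $L^1$ that $S$ meets.

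For the chosen $L$, all members to the left of $x$ lie in $L^1$, and hence outside $S$. Therefore $S^1\setminus\{x\}$ is a subset of the first $a_1$ nonmembers of $L$. It follows that $S^1$ belongs to a list of at most $1+2^{a_1}n|\mathcal L|$ sets, which can be written down from the rows alone. Define $S^3$ and its list symmetrically.

For each union $T$ of one set from each list, and each feasible $S\supseteq T$, put

$$F^T(S)=K_0+\sum_{j\in S}f_j+\sum_{L:\ L\cap T=\emptyset,\ L^2\cap S=\emptyset}w_L.$$

Every weight counted in (6) is counted here, so $F^T(S)\ge F(S)$. Equality holds for $T=S^1\cup S^3$, because whenever $S$ meets $L$, either $S$ meets $L^2$ or $T$ meets $L$.

To represent $F^T$, construct the network of Theorem 2, with $k=a_2$, for the nonempty sets $L^2$ such that $L\cap T=\emptyset$. Delete the arcs that skip sites of $T$. The terms with $L^2=\emptyset$ are constant, and we add them to the arcs entering the sink.

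Now join the networks for all $T$ in parallel. The result has $2^{a_1+a_2+a_3}(mn)^{O(1)}$ arcs. Every source–sink path represents a feasible set $S$ and has length at least $F(S)$. Every feasible $S$ has a path of length exactly $F(S)$, and this path is chosen independently of demands and fixed costs. A shortest path therefore solves the problem, and the unit flow polytope is a formulation. $\square$

Theorem 3 gives a precise form to Remark 1 of [8]. The Node Cover example there is the only obstruction: an ordinal hereditary structure either contains all 0/1 rows with exactly two zeros, or is compact and polynomially solvable. For instance, rows that rise, fall, rise and fall again are tractable, because $\{2,4\}$ cannot be a level set of such a row on five sites.

On the other hand, no compact hereditary structure is maximal. Given one, add to it all rows of $\mathcal U^{\nu-1}$. The union is hereditary, and it is strictly larger because it contains every row on $\nu+1$ sites. It is still compact. Indeed, consider the pair with $a_1$ sites to its left, $\nu$ sites between its members and $a_3$ sites to its right. It is excluded from the original structure by (∗), and from $\mathcal U^{\nu-1}$ because it has $\nu$ holes.

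The second case is that of unimodal rows with a few exceptional entries. Suppose that each customer may *raise* up to $k$ entries of a unimodal row by arbitrary amounts. In the lot-sizing application of [8], the demand of each period could be barred from its own set of $k$ production periods. Each level set is then an interval with at most $k$ sites removed. By Theorem 2, for fixed $k$ and $m=n$ the problem is solved in $O(pn^2\log n)$ time, and it remains polynomial for $k=O(\log n)$.

If instead each customer may *lower* a single entry, every 0/1 row with two zeros becomes admissible. By Lemmas 2 and 3, the problem is then NP-hard and requires formulations of exponential size.
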